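\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\op}{\mathrm{op}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\rms}{\mathrm{rms}}
\newcommand{\Grms}{\mathcal{G}_{\mathrm{rms}}}
\newcommand{\Gmax}{\mathcal{G}_{\max}}
\DeclareMathOperator{\tr}{tr}

\title{Feature-Aware Sparsification Preserves Representation Geometry\\ in Graph Neural Networks with $\Theta(n/\eps)$ Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
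Spectral sparsifiers preserve the Gram matrix of the embeddings of a graph neural network (GNN) up to error $O(\eps)$, at a cost of $n/\eps^2$ edges. We ask how many edges the geometry itself requires, and find that the dependence on accuracy is quadratically smaller.

Every weighted graph with bounded node features has one reweighted subgraph with $O(n/\eps)$ edges that preserves, to root-mean-square error $O(\eps)$, the Gram matrix of \emph{every} polynomial-filter GNN with bounded weights and entire activations such as GELU. The constants do not depend on the graph, the feature dimension or the widths. The same budget preserves class statistics and finite-time gradient descent. For any one smooth message-passing network, including softmax attention, $O(n\sqrt{\log n}/\eps)$ edges preserve \emph{every} pairwise inner product and squared distance.

Both edge counts are optimal up to constant factors. The cost returns to $\Omega(n/\eps^2)$ if the embeddings themselves must be preserved, if the sparsifier may not look at the features, or if the activation is ReLU. Representation geometry is therefore strictly cheaper to preserve than either the graph operator or the representation.
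\end{abstract}

\section{Introduction}

Graph neural networks compute node embeddings by passing messages along edges, and the cost of a layer grows with the number of edges \cite{defferrard,hamilton}. Many uses of these embeddings, such as retrieval, clustering and visualization, depend only on their inner products. It is natural to delete as many edges as those inner products allow.

The standard tool is spectral sparsification \cite{st,ss}. Every graph on $n$ nodes has a reweighted subgraph with $O(n/\eps^2)$ edges whose Laplacian quadratic form is within a factor $1\pm\eps$ of the original \cite{bss}. Krishnagopal \cite{source} recently showed that such a subgraph changes the filters of a polynomial-filter GNN by $O(\eps)$, hence its embeddings, and hence its Gram matrix, class statistics and finite-time training trajectory. In the experiments of that paper, the geometry moved much less than the spectrum did.

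This suggests a question: \emph{how many edges does representation geometry actually need?} We show that for smooth networks the required average degree is $1/\eps$ rather than $1/\eps^2$. No argument that passes through closeness of the embeddings in Frobenius norm can reach this rate, because such closeness does require degree $1/\eps^2$.

The source of the saving is simple. If a node keeps $q$ neighbors, its embedding $z_i$ may have to move by a vector $\delta_i$ of length about $q^{-1/2}$. An inner product then changes by
\[
\langle z_i,\delta_j\rangle+\langle\delta_i,z_j\rangle+\langle\delta_i,\delta_j\rangle .
\]
The last term is already of order $1/q$. The first two are also of that order if the error is spread thinly over many directions, and the edges can be chosen to arrange this. There are two obstacles. A nonlinearity can fold a diffuse error back into a single direction, as ReLU does. Also, the hidden features are unknown before training. We handle the first by showing that smooth activations are Lipschitz in operator norm on matrices with bounded rows. We handle the second with a single kernel of bounded trace that dominates the hidden features of all networks with entire activations at once.

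\paragraph{Contributions.}
\begin{itemize}
\item We prove that one subgraph with $O(n/\eps)$ edges preserves Gram matrices and class statistics simultaneously for all bounded weights, all widths and all entire activations (Theorem~\ref{thm:gram}).
\item We prove that $O(n\sqrt{\log n}/\eps)$ edges preserve all pairwise squared distances in any given smooth message-passing network, including networks with attention (Theorem~\ref{thm:pairs}).
\item We show that $O(n/\eps)$ edges also preserve the geometry learned by gradient descent over a finite time (Theorem~\ref{thm:train}).
\item We give matching lower bounds, and three variations of the problem that require $\Omega(n/\eps^2)$ edges (Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph{Relation to prior work.}
Four lines of work are relevant. First, the question comes from \cite{source}, which builds on perturbation analyses of GNNs \cite{gama}. Combined with \cite{bss}, it gives $O(n/\eps^2)$ edges, the best earlier dimension-free bound that we know for Gram matrices of deep networks. Independent neighbor sampling has the same dependence on $\eps$ \cite{sato}. Feature-aware edge sampling for one linear propagation step is studied in \cite{sun}.

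Second, the rate $1/\eps$ is known for several linear or one-layer problems. These include sketches of a fixed Laplacian quadratic form \cite{andoni,chu}, effective resistances \cite{chu}, and kernel averages \cite{pt,dm}. The last of these techniques has also been applied to single attention layers \cite{carrell}. Our proof of Theorem~\ref{thm:prop} treats the leading directions exactly and approximates the rest, which is the idea behind the trace estimator Hutch++ \cite{hutch}.

Third, our edge selection uses discrepancy theory. Sparsification by partial coloring is due to Reis and Rothvoss \cite{rr}, and linear side constraints appear in \cite{jrt,lwz}. Lemma~\ref{lem:color} is a variational form of the argument of Lau, Wang and Zhou \cite{lwz}, and we do not claim it as new. Subgraphs that keep a few eigenvectors exactly are studied in \cite{bst}. Lemma~\ref{lem:round} combines bit-by-bit rounding \cite{lsv} with the Gram--Schmidt walk \cite{bdgl}.

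Fourth, embedding networks with analytic activations in a recursively defined kernel space goes back to Zhang, Lee and Jordan \cite{zlj}. Vardi, Shamir and Srebro \cite{vss} found that, under operator-norm constraints, sufficiently smooth activations allow width-free sample complexity while ReLU does not. Proposition~\ref{prop:kernel} adapts these two ideas to graphs.

\section{Preliminaries and Main Results}

\subsection{Setup and Notation}

Let $G$ be an undirected graph on $n\ge2$ nodes with edge weights $w_{ij}\ge0$. Fix a positive probability vector $\pi$, put $\Pi=\operatorname{diag}(\pi)$, and scale the weights so that $\sum_jw_{ij}\le\pi_i$ for all $i$. The graph operator is
\[
(Lf)_i=\sum_ja_{ij}(f_i-f_j),\qquad a_{ij}:=w_{ij}/\pi_i .
\]
Uniform $\pi$ gives the scaled combinatorial Laplacian used in the experiments of \cite{source}. Taking $\pi_i=\sum_jw_{ij}$ gives the random-walk Laplacian. In all cases $L$ is self-adjoint on $L^2(\pi)$, with spectrum in $[0,2]$.

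A \emph{subgraph} is a choice of weights $\wt w_{ij}\ge0$ supported on the edges of $G$. It defines $\wt a_{ij}$ and $\wt L$ with the same $\pi$. It is a \emph{$\delta$-spectral sparsifier} if $(1-\delta)\Pi L\preceq\Pi\wt L\preceq(1+\delta)\Pi L$.

We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\circ$ for the entrywise product. For a matrix $U$ with rows $u_1,\dots,u_n$ and any number of columns, put
\[
\|U\|_{\op}:=\|\Pi^{1/2}U\|_2,\qquad
\|U\|_{\rms}:=\|\Pi^{1/2}U\|_F,\qquad
\|U\|_{\row}:=\max_i\|u_i\|_2 .
\]
Then $\|U\|_{\op}\le\|U\|_{\rms}\le\|U\|_{\row}$.

A \emph{polynomial-filter network} is given by
\begin{equation}\label{eq:gnn}
H^{(0)}=X,\qquad H^{(k+1)}=\sigma_k\bigl(p_k(L)H^{(k)}W_k+\one b_k^\top\bigr),\qquad Z:=H^{(K)} .
\end{equation}
Replacing $L$ by $\wt L$ defines $\wt H^{(k)}$ and $\wt Z$. We use the following assumptions.

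\textbf{(A1) Architecture.} The depth $K$, the polynomials $p_k$ and the entrywise activations $\sigma_k$ are fixed. The input dimension and the widths are arbitrary.

\textbf{(A2) Smooth activations.} $\sigma_k(0)=0$, and $\sigma_k'$ exists and is Lipschitz on bounded intervals.

\textbf{(A3) Bounded weights.} $\|W_k\|_2\le B$ and $\|b_k\|_2\le B$.

\textbf{(A4) Bounded inputs.} $\|X\|_{\row}\le1$.

The letter $C$ denotes a constant that depends only on $K$, the $p_k$, the $\sigma_k$ and $B$, and that may change from line to line. It never depends on $n$, $G$, $X$, $\eps$ or any dimension. The constants in edge counts are absolute, and $0<\eps<1$ throughout.

We measure the change in geometry in two ways:
\[
\Grms:=\Bigl(\sum_{i,j}\pi_i\pi_j\bigl(\langle z_i,z_j\rangle-\langle\wt z_i,\wt z_j\rangle\bigr)^2\Bigr)^{1/2},
\qquad
\Gmax:=\max_{i,j}\bigl|\langle z_i,z_j\rangle-\langle\wt z_i,\wt z_j\rangle\bigr| .
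\]
For uniform $\pi$ we have $\Grms=n^{-1}\|ZZ^\top-\wt Z\wt Z^\top\|_F$. This is the quantity that \cite{source} bounds by $O(\eps)$ for an $\eps$-spectral sparsifier.

\subsection{Propagation Stability}

Call a positive semidefinite $n\times n$ matrix $\kappa$ a \emph{kernel} if $\kappa_{ii}\le1$ for all $i$. Define
\[
\|U\|_\kappa:=\inf\{t\ge0:\ UU^\top\preceq t^2\kappa\}.
\]
Equivalently, $\|U\|_\kappa$ is the least value of $\|M\|_2$ over factorizations $U=\kappa^{1/2}M$. In particular, it is a norm on the matrices for which it is finite.

\begin{theorem}[Propagation stability relative to a kernel]\label{thm:prop}
For every kernel $\kappa$ there is a subgraph with $O(n/\eps)$ edges that has the same weighted degrees as $G$, is a $\sqrt\eps$-spectral sparsifier, and satisfies
\[
\|(L-\wt L)U\|_{\op}\le2\eps\,\|U\|_\kappa\qquad\text{for every }U .
\]
\end{theorem}

The spectral distortion is $\sqrt\eps$, as usual for this number of edges, but signals dominated by $\kappa$ see an error of only $\eps$. The next result supplies a kernel that is closed under the operations of a GNN.

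\begin{proposition}[One kernel for all networks]\label{prop:kernel}
Under (A4) there is a unique kernel $\kappa=\kappa(G,X)$ with
\begin{equation}\label{eq:kernel}
\kappa=\tfrac14\Bigl(\one\one^\top+XX^\top+\tfrac14L\kappa L^\top+\kappa\circ\kappa\Bigr).
\end{equation}
It satisfies $\|X\|_\kappa\le2$ and $\|\one b^\top\|_\kappa\le2\|b\|_2$. Moreover,
\[
\|UW\|_\kappa\le\|U\|_\kappa\|W\|_2,\qquad
\|LU\|_\kappa\le4\|U\|_\kappa,\qquad
\|U\circ V\|_\kappa\le2\|U\|_\kappa\|V\|_\kappa .
\]
\end{proposition}

The proofs are in Appendices~\ref{app:prop} and~\ref{app:kernel}.

\subsection{Representation Stability}

We next carry the operator-norm error through the nonlinear layers. An activation is \emph{entire} if it is given by a power series that converges everywhere. Examples are GELU, erf, sine and polynomials. The activations tanh and SiLU are real-analytic but not entire.

\begin{theorem}[Multilayer stability in operator norm]\label{thm:rep}
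Fix $G$ and features $X$ satisfying (A4).
\begin{enumerate}
\item[(i)] There is one subgraph with $O(n/\eps)$ edges on which every network satisfying (A1)--(A3) with entire activations has
\[
\|Z-\wt Z\|_{\op}\le C\eps .
\]
\item[(ii)] On the same subgraph, every network satisfying (A1)--(A3) with real-analytic activations has $\|Z-\wt Z\|_{\op}\le C\eps^{1/2+\theta}$. Here $\theta>0$ depends on the same data as $C$.
\item[(iii)] For any one network satisfying (A1)--(A3), there is a subgraph with $O(n/\eps)$ edges on which $\|Z-\wt Z\|_{\op}\le C\eps$.
\end{enumerate}
\end{theorem}

In (i) and (ii) the subgraph is chosen before the depth, filters, activations and weights. The weights may therefore depend on the subgraph, as they do after training. With the same number of edges, the spectral guarantee is $C\sqrt\eps$. The proof is in Appendix~\ref{app:rep}.

\subsection{Representation Geometry}

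The operator norm is too weak to keep embeddings in place, but it is strong enough to control their Gram matrix. This gives our first main result.

\begin{theorem}[Gram matrix stability with $O(n/\eps)$ edges]\label{thm:gram}
For every graph $G$ and features $X$ satisfying (A4), there is one subgraph with $O(n/\eps)$ edges on which every network satisfying (A1)--(A3) with entire activations has
\[
\Grms\le C\eps .
\]
Parts (ii) and (iii) of Theorem~\ref{thm:rep} likewise hold with $\Grms$ in place of $\|Z-\wt Z\|_{\op}$.
\end{theorem}

For a nonempty set $S$ of nodes, let $\mu_S$ and $\Sigma_S$ be the mean and covariance of $z_i$ when $i$ is drawn from $\pi$ conditioned on $S$.

\begin{corollary}[Class statistics]\label{cor:class}
In cases (i) and (iii) of Theorem~\ref{thm:rep}, every such $S$ satisfies
\[
\|\mu_S-\wt\mu_S\|_2+\|\Sigma_S-\wt\Sigma_S\|_F\le C\eps/\sqrt{\pi(S)} .
\]
\end{corollary}

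An average over pairs does not control individual distances or nearest neighbors. Our second main result controls every pair. It applies to general \emph{message-passing networks},
\begin{equation}\label{eq:mpnn}
h_i^{(0)}=x_i,\qquad
h_i^{(k+1)}=\psi_k\Bigl(h_i^{(k)},\ \sum_ja_{ij}\,\phi_k\bigl(h_i^{(k)},h_j^{(k)}\bigr)\Bigr),\qquad z_i:=h_i^{(K)},
\end{equation}
where $\phi_k$ and $\psi_k$ are maps between Euclidean spaces of any dimensions.

\textbf{(A5) Smooth messages and updates.} There is a function $\beta$ with the following property. On the ball of radius $R$ about the origin, the maps $\phi_k$ and $\psi_k$, their derivatives, and the Lipschitz constants of their derivatives are bounded by $\beta(R)$ in Euclidean and operator norms.

For these networks $C$ depends only on $K$ and $\beta$. Networks satisfying (A1)--(A3) are a special case: each multiplication by $L$ is one layer with messages $u_i-u_j$, and the state stores the powers computed so far. Gated and multilayer-perceptron messages with bounded weights and activations as in (A2) are also covered.

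\begin{theorem}[Stability of every inner product]\label{thm:pairs}
For every message-passing network satisfying (A4) and (A5), one can sample in polynomial time a subgraph with $O(n\sqrt{\log n}/\eps)$ edges in expectation such that, with probability at least $1-1/n$,
\[
\Gmax\le C\eps .
\]
For polynomial-filter networks satisfying (A1)--(A4) with entire activations, one sampling distribution, which does not depend on the network, gives this guarantee for each network.
\end{theorem}

The theorem includes softmax attention with bounded weight matrices. Take $\sum_ja_{ij}=1$, send the message $e^{\langle W_Qh_i,W_Kh_j\rangle}(W_Vh_j,1)$, and let $\psi_k$ divide by the last coordinate. Our construction keeps $\sum_j\wt a_{ij}\ge\frac12$, so the denominator is bounded below on both graphs. The division can then be smoothed near zero without changing either computation.

\begin{corollary}[Distances and nearest neighbors]\label{cor:nn}
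When $\Gmax\le C\eps$, every squared distance $\|z_i-z_j\|_2^2$ changes by at most $4C\eps$. A node keeps its $r$ nearest neighbors whenever its $r$th and $(r+1)$st smallest squared distances differ by more than $8C\eps$.
\end{corollary}

These results are proved in Appendices~\ref{app:gram} and~\ref{app:pairs}.

\subsection{Training Dynamics}

Let $\Theta=(W_k,b_k)_{k<K}$, let $\|Y\|_{\row}\le1$, and put $J(\Theta;L)=\frac12\|Z-Y\|_{\rms}^2$. Consider
\[
\Theta^{t+1}=\Theta^t-\eta\nabla J(\Theta^t;L),\qquad
\wt\Theta^{t+1}=\wt\Theta^t-\eta\nabla J(\wt\Theta^t;\wt L),\qquad \Theta^0=\wt\Theta^0 .
\]
As in \cite{source}, we assume that the iterates stay bounded.

\textbf{(A6) Bounded iterates.} $\Theta^t$ and $\wt\Theta^t$ satisfy (A3) for all $t\le T$.

\begin{theorem}[Training stability with $O(n/\eps)$ edges]\label{thm:train}
Given $G$, $X$ satisfying (A4), and $Y$, there is one subgraph with $O(n/\eps)$ edges with the following property. For every architecture satisfying (A1) and (A2) with entire activations, every initialization and step size for which (A6) holds, and all $t\le T$,
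\[
\|\Theta^t-\wt\Theta^t\|_F\le\eps\,(e^{C\eta t}-1).
\]
The embeddings of the two trained networks, each on its own graph, satisfy $\Grms\le C\eps\,e^{C\eta t}$.
\end{theorem}

The proof is in Appendix~\ref{app:train}.

\subsection{Optimality}

The last theorem shows that both edge counts are optimal, and identifies what the saving depends on.

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $c>0$ such that, whenever $n^{-1/2}\le\eps\le c$, each of the following holds for some graph on $n$ nodes with uniform $\pi$. All features satisfy (A4), and except in (v) the network is $Z=(I-L)X$.
\begin{enumerate}
\item[(i)] For some $X$, achieving $\Grms\le\eps$ requires $cn/\eps$ edges.
\item[(ii)] If $\eps\le c/\sqrt{\log n}$, then for some $X$, achieving $\Gmax\le\eps$ requires $cn\sqrt{\log n}/\eps$ edges.
\item[(iii)] For some $X$, achieving $\|Z-\wt Z\|_{\rms}\le\eps$ requires $cn/\eps^2$ edges.
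\item[(iv)] Achieving $\Grms\le\eps$ for all $X$ with one subgraph requires $cn/\eps^2$ edges.
\item[(v)] For some $X$ and one two-layer ReLU network with $B=1$, achieving $\Grms\le\eps$ requires $cn/\eps^2$ edges.
\end{enumerate}
\end{theorem}

By (iii)--(v), the spectral approach of \cite{source} has the optimal edge count for embeddings, for unknown features and for ReLU. It is suboptimal for the geometry of a smooth network on a given dataset. The proof is in Appendix~\ref{app:lower}.

\section{Conclusion}

We determined the worst-case number of edges needed to preserve the representation geometry of smooth GNNs, uniformly over dimensions. It is $\Theta(n/\eps)$ for the Gram matrix in root mean square. It is $\Theta(n\sqrt{\log n}/\eps)$ for all entries, in the range of Theorem~\ref{thm:lower}(ii). For entire activations, one subgraph attains the first bound for all bounded weights, so it can be fixed before training. Such a subgraph may have to move the embeddings by order $\sqrt\eps$ while changing their Gram matrix by only $O(\eps)$.

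\textbf{Limitations:} Our errors are additive, so they say little about pairs at very small distance. The constants grow with depth. For the statements that cover all weights, our bound for GELU is an iterated exponential in $K$, and the exponent $\theta$ for tanh can be very small. The training bound is exponential in time, as in \cite{source}. For attention, the subgraph depends on the weights. We do not treat the symmetric normalization on irregular graphs. Our proof of Theorem~\ref{thm:prop} is an existence proof, although \cite{lwz} gives a polynomial-time version of its partial coloring step. We report no experiments, and our results do not explain those of \cite{source}, whose sparsifiers ignore the features.

\appendix

\section{Proofs}

\subsection{Auxiliary bounds}

The first lemma shows that smooth activations cannot concentrate a diffuse error. Its first inequality is a classical bound for entrywise products.

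\begin{lemma}[Entrywise operations in operator norm]\label{lem:entry}
For matrices of the same shape, $\|M\circ\Delta\|_{\op}\le\|M\|_{\row}\|\Delta\|_{\op}$. If $\|U\|_{\row},\|\wt U\|_{\row}\le R$ and $\sigma'$ is $\lambda$-Lipschitz on $[-R,R]$, then
\[
\|\sigma(U)-\sigma(\wt U)\|_{\op}\le\bigl(|\sigma'(0)|+\lambda R\bigr)\|U-\wt U\|_{\op}.
\]
\end{lemma}

\begin{proof}
For a unit vector $v$, the Cauchy--Schwarz inequality gives
\[
\sum_i\pi_i\Bigl(\sum_cM_{ic}\Delta_{ic}v_c\Bigr)^2
\le\|M\|_{\row}^2\sum_cv_c^2\sum_i\pi_i\Delta_{ic}^2
\le\|M\|_{\row}^2\|\Delta\|_{\op}^2 .
\]
For the second claim, put $\Delta=U-\wt U$. Then $\sigma(U)-\sigma(\wt U)=\sigma'(0)\Delta+M\circ\Delta$, where
\[
M_{ic}=\int_0^1\bigl(\sigma'(\wt U_{ic}+t\Delta_{ic})-\sigma'(0)\bigr)\,dt .
\]
Since $|M_{ic}|\le\lambda(|U_{ic}|+|\wt U_{ic}|)/2$, we have $\|M\|_{\row}\le\lambda R$.
\end{proof}

\begin{lemma}[Partial coloring in a subspace; cf.\ \cite{rr,lwz}]\label{lem:color}
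Let $v_1,\dots,v_m\in\R^n$ satisfy $\sum_ev_ev_e^\top\preceq I$, and put $A(y)=\sum_ey_ev_ev_e^\top$. Let $\mathcal S\subseteq\R^m$ be a subspace of codimension at most $m/4$. Then some $y\in[-1,1]^m\cap\mathcal S$ has at least $m/8$ coordinates equal to $-1$ and satisfies $\|A(y)\|_2\le25\sqrt{n/m}$.
\end{lemma}

\begin{proof}
Put $\alpha=16/m$ and $\gamma=9\sqrt{2n}/m^{3/2}$. Minimize
\[
F(y,u)=u+\alpha\sum_{\pm}\tr\bigl(uI\pm A(y)\bigr)^{-1}-\gamma\|y\|_2^2
\]
over $y\in[-1,1]^m\cap\mathcal S$ and $u>\|A(y)\|_2$. The sublevel sets are compact, so a minimizer $(y,u)$ exists. Comparison with the point $(0,\sqrt{2n\alpha})$ gives
\[
\|A(y)\|_2<u\le2\sqrt{2n\alpha}+\gamma m=17\sqrt{2n/m}\le25\sqrt{n/m}.
\]

Let $R_\pm=(uI\pm A(y))^{-1}$. Stationarity in $u$ gives $\alpha\sum_\pm\tr R_\pm^2=1$, and hence $\sum_\pm\tr R_\pm\le\sqrt{2n/\alpha}$. The coefficient of $t^2$ in $F(y+tx,u)$ is $x^\top Nx-\gamma\|x\|_2^2$, where the symmetric matrix $N$ is defined by
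\[
x^\top Nx=\alpha\sum_\pm\tr\bigl(R_\pm A(x)R_\pm A(x)R_\pm\bigr)\ge0 .
\]
Its diagonal entries satisfy
\[
N_{ee}\le\Bigl(\alpha\sum_\pm v_e^\top R_\pm^2v_e\Bigr)\Bigl(\sum_\pm v_e^\top R_\pm v_e\Bigr).
\]
Summed over $e$, the two factors are at most $1$ and $\sqrt{2n/\alpha}$, respectively. By Cauchy--Schwarz, $\sum_e\sqrt{N_{ee}}\le(2n/\alpha)^{1/4}$. Hence all but at most $m/4$ indices satisfy
\[
N_{ee}\le16\sqrt{2n/\alpha}\,/m^2=4\gamma/9 .
\]

Suppose that fewer than $m/4$ coordinates of $y$ equal $\pm1$. Then the set $\mathcal I$ of indices with $|y_e|<1$ and $N_{ee}\le4\gamma/9$ has size at least $m/2$. The vectors of $\mathcal S$ supported on $\mathcal I$ form a space of dimension at least $|\mathcal I|/2$. The trace of $N$ on this space is at most $4\gamma|\mathcal I|/9$, so it contains a unit vector $x$ with $x^\top Nx\le8\gamma/9$. Both $x$ and $-x$ are feasible directions, which contradicts minimality.

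Thus at least $m/4$ coordinates equal $\pm1$. Replace $y$ by $-y$ if necessary.
\end{proof}

We use the following published result without proof.

\begin{lemma}[Gram--Schmidt walk \cite{bdgl}]\label{lem:gsw}
Given vectors $v_1,\dots,v_m$ of Euclidean norm at most $1$, a randomized polynomial-time algorithm outputs $\chi\in\{\pm1\}^m$ such that
\[
\E\exp\Bigl\langle x,\sum_e\chi_ev_e\Bigr\rangle\le\exp\bigl(20\|x\|_2^2\bigr)\qquad\text{for every }x .
\]
\end{lemma}

After multiplying $\chi$ by an independent uniform sign, we may also assume that $\E\chi=0$.

\subsection{Proof of Theorem~\ref{thm:prop}}\label{app:prop}

\begin{proof}
Let $q=\lceil1/\eps\rceil$. If $q\ge n$, keep the whole graph. Otherwise, let $\mathcal V$ be the image under $\Pi^{-1/2}$ of the span of the top $q$ eigenvectors of $\Pi^{1/2}\kappa\Pi^{1/2}$. Let $Q$ be the orthogonal projection onto $\mathcal V^\perp$ in $L^2(\pi)$. The matrix $\Pi^{1/2}\kappa\Pi^{1/2}$ has trace at most $1$, so its $(q+1)$st eigenvalue is at most $\eps$. Writing $U=\kappa^{1/2}M$, we obtain
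\begin{equation}\label{eq:tail}
\|QU\|_{\op}\le\sqrt\eps\,\|U\|_\kappa .
\end{equation}

We now delete edges in rounds. Suppose that the current graph has weights $w'$, combinatorial Laplacian $\Lambda$, and $m>10^6nq$ edges. Apply Lemma~\ref{lem:color} to the vectors
\[
v_{\{i,j\}}=\sqrt{w'_{ij}}\,(\Lambda^+)^{1/2}(e_i-e_j).
\]
Let $\mathcal S$ consist of those $y$ for which the reweighting $w'_e\mapsto(1+y_e)w'_e$ changes neither the weighted degrees nor $\Lambda f$ for any $f\in\mathcal V$. These are at most $n(q+1)\le m/4$ homogeneous linear conditions. The reweighting given by the lemma removes at least $m/8$ edges. It changes the Laplacian quadratic form by a factor within $1\pm25\sqrt{n/m}$.

Repeat until at most $10^6nq$ edges remain. The edge counts decrease geometrically, so the distortions sum to at most
\[
\frac{25}{1-\sqrt{7/8}}\cdot\frac1{\sqrt{10^6q}}\le\frac{\sqrt\eps}2 .
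\]
The result is therefore a $\sqrt\eps$-spectral sparsifier with the original degrees. In particular, $L-\wt L$ has norm at most $2\sqrt\eps$ on $L^2(\pi)$. It also vanishes on $\mathcal V$. Hence
\begin{equation}\label{eq:deflate}
\|(L-\wt L)U\|_{\op}=\|(L-\wt L)QU\|_{\op}\le2\sqrt\eps\,\|QU\|_{\op}.
\end{equation}
Combining \eqref{eq:tail} and \eqref{eq:deflate} proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kernel}}\label{app:kernel}

\begin{proof}
The entries of a kernel lie in $[-1,1]$, and each row of $L/2$ has $\ell_1$ norm at most $1$. Together with the Schur product theorem, this shows that the right side of \eqref{eq:kernel} maps kernels to kernels. In the entrywise maximum norm, this map has Lipschitz constant at most $(1+2)/4$. The set of kernels is closed, so there is a unique fixed point.

All four terms in \eqref{eq:kernel} are positive semidefinite. Therefore
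\[
\one\one^\top\preceq4\kappa,\qquad XX^\top\preceq4\kappa,\qquad L\kappa L^\top\preceq16\kappa,\qquad\kappa\circ\kappa\preceq4\kappa .
\]
The first three inequalities give the bounds for $\one b^\top$, $X$ and $LU$. The bound for $UW$ follows from the definition. Finally, let $u^c$ and $v^c$ be the columns of $U$ and $V$. By the Schur product theorem,
\begin{align*}
(U\circ V)(U\circ V)^\top
&=\sum_c(u^cu^{c\top})\circ(v^cv^{c\top})
\preceq\sum_{c,c'}(u^cu^{c\top})\circ(v^{c'}v^{c'\top})\\
&=(UU^\top)\circ(VV^\top)
\preceq\|U\|_\kappa^2\|V\|_\kappa^2\,\kappa\circ\kappa
\preceq4\|U\|_\kappa^2\|V\|_\kappa^2\,\kappa .\qedhere
\end{align*}
\end{proof}

In particular, if $\sigma(t)=\sum_{r\ge1}c_rt^r$, then
\begin{equation}\label{eq:series}
\|\sigma(U)\|_\kappa\le\sum_{r\ge1}|c_r|\,2^{r-1}\|U\|_\kappa^r
\end{equation}
whenever the right side converges. The number of columns plays no role.

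\subsection{Proof of Theorem~\ref{thm:rep}}\label{app:rep}

We treat the forward and backward passes together. An \emph{expression} is a matrix built from $X$, $Y$ and the $\one b_k^\top$ by a fixed finite sequence of the following operations:
\begin{itemize}
\item linear combination with fixed coefficients;
\item left multiplication by $L$;
\item right multiplication by some $W_k$ or $W_k^\top$;
\item entrywise product;
\item entrywise application of a fixed function satisfying (A2).
\end{itemize}
We write $U$ for the value of an expression at $(L,\Theta)$, and $\wt U$ for its value at $(\wt L,\wt\Theta)$.

\begin{lemma}[Error propagation]\label{lem:expr}
Suppose that the subgraph has the same weighted degrees as $G$, that $\Theta$ and $\wt\Theta$ satisfy (A3), and that $\|\Theta-\wt\Theta\|_F\le\rho$. Suppose also that $\|(L-\wt L)V\|_{\op}\le\rho$ for every subexpression $V$ of $U$ to which $L$ is applied. Then
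\[
\|U\|_{\row},\ \|\wt U\|_{\row}\le C,\qquad\|U-\wt U\|_{\op}\le C\rho,
\]
where $C$ depends only on $B$ and the sequence of operations.
\end{lemma}

\begin{proof}
We use induction on the expression. Both $L$ and $\wt L$ increase $\|\cdot\|_{\row}$ and $\|\cdot\|_{\op}$ by a factor of at most $2$. Also $\|U\circ V\|_{\row}\le\|U\|_{\row}\|V\|_{\row}$, and (A2) gives $|\sigma(t)|\le C|t|$ on bounded intervals. These facts give the row bounds. For the differences,
\begin{align*}
\|LU-\wt L\wt U\|_{\op}&\le\rho+2\|U-\wt U\|_{\op},\\
\|UW-\wt U\wt W\|_{\op}&\le B\|U-\wt U\|_{\op}+\rho\|\wt U\|_{\row},\\
\|U\circ V-\wt U\circ\wt V\|_{\op}&\le\|U\|_{\row}\|V-\wt V\|_{\op}+\|\wt V\|_{\row}\|U-\wt U\|_{\op}.
\end{align*}
The last line uses Lemma~\ref{lem:entry}, which also handles entrywise functions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rep}]
The output $Z$ is an expression. In it, $L$ is applied only to the matrices $V=L^rH^{(k)}$ with $k<K$ and $r<\deg p_k$. By Lemma~\ref{lem:expr} with $\wt\Theta=\Theta$, it suffices to bound $\|(L-\wt L)V\|_{\op}$ for these.

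(i) Apply Theorem~\ref{thm:prop} to $\kappa(G,X)$. Proposition~\ref{prop:kernel} and \eqref{eq:series} give $\|V\|_\kappa\le C$ by induction over the layers. Hence $\|(L-\wt L)V\|_{\op}\le C\eps$.

(ii) By \eqref{eq:deflate}, it suffices to prove $\|QV\|_{\op}\le C\eps^\theta$. Multiply $X$ and all biases by a complex number $\zeta$, keeping $\kappa$ fixed, and denote the resulting matrices by $V(\zeta)$. Our norms, Proposition~\ref{prop:kernel} and \eqref{eq:tail} extend to complex matrices, with adjoints in place of transposes.

For real $\zeta\in[-2,2]$, all intermediate matrices have row norms at most some constant $R$. Each activation extends holomorphically, with bounded derivative, to a fixed convex neighborhood of $[-R,R]$. Induction over the operations now gives a constant $\delta\in(0,1)$ with the following property. On the rectangle
\[
\mathcal R=\{|\operatorname{Re}\zeta|<2,\ |\operatorname{Im}\zeta|<\delta\},
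\]
every intermediate matrix $U(\zeta)$ is holomorphic and satisfies $\|U(\zeta)-U(\operatorname{Re}\zeta)\|_{\row}\le C|\operatorname{Im}\zeta|$. Indeed, for small $\delta$ this estimate keeps every entry inside the neighborhood needed for the next activation. Thus $\|QV(\zeta)\|_{\op}\le C$ on $\mathcal R$.

The Taylor series of each activation at $0$ has no constant term and has a positive radius of convergence. By \eqref{eq:series}, all intermediate matrices have $\kappa$-norm at most $C|\zeta|$ for small $\zeta$. So there is a constant $r_0\in(0,\delta)$ with $\|V(\zeta)\|_\kappa\le1$ for $|\zeta|\le r_0$. On this disc, \eqref{eq:tail} gives $\|QV(\zeta)\|_{\op}\le\sqrt\eps$.

The function $\log\|QV(\zeta)\|_{\op}$ is subharmonic. Let $\omega>0$ be the harmonic measure of the circle $|\zeta|=r_0$, seen from $1$, in the rectangle with the disc removed. The maximum principle gives $\|QV(1)\|_{\op}\le C\eps^{\omega/2}$. Take $\theta=\omega/2$.

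(iii) For a fixed network there are at most $C$ matrices $V$, each with $\|V\|_{\row}\le C$. Hence $\kappa=C^{-1}\sum_VVV^\top$ is a kernel for a suitable $C$, and $\|V\|_\kappa\le\sqrt C$ for each $V$. Apply Theorem~\ref{thm:prop} to this kernel.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:gram} and Corollary~\ref{cor:class}}\label{app:gram}

\begin{proof}[Proof of Theorem~\ref{thm:gram}]
Put $\Delta=Z-\wt Z$. As in \cite{source}, write $ZZ^\top-\wt Z\wt Z^\top=Z\Delta^\top+\Delta\wt Z^\top$. In the inequality $\|MN\|_F\le\|M\|_F\|N\|_2$, we place the operator norm on the error:
\begin{equation}\label{eq:gram}
\Grms=\bigl\|\Pi^{1/2}(ZZ^\top-\wt Z\wt Z^\top)\Pi^{1/2}\bigr\|_F
\le\bigl(\|Z\|_{\rms}+\|\wt Z\|_{\rms}\bigr)\|\Delta\|_{\op}.
\end{equation}
The first factor is at most $C$ by Lemma~\ref{lem:expr}. Theorem~\ref{thm:rep} bounds the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
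The same matrix inequality gives
\begin{equation}\label{eq:moment}
\|U^\top\Pi V-\wt U^\top\Pi\wt V\|_F\le\|U-\wt U\|_{\op}\|V\|_{\row}+\|\wt U\|_{\row}\|V-\wt V\|_{\op}.
\end{equation}
Use this with $\pi$ replaced by its conditioning on $S$, whose diagonal matrix we call $\Pi_S$. This multiplies operator norms by at most $\pi(S)^{-1/2}$. Since $\mu_S=Z^\top\Pi_S\one$ and $\Sigma_S=Z^\top\Pi_SZ-\mu_S\mu_S^\top$, both bounds follow.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:pairs} and Corollary~\ref{cor:nn}}\label{app:pairs}

We first construct a subgraph whose aggregation error, in each of many prescribed directions, is of the order of our bound on its squared length.

\begin{lemma}[Balanced rounding]\label{lem:round}
There is an absolute constant $C_0$ with the following property. Let $y_{ij}$ be vectors of norm at most $1$, indexed by ordered pairs of adjacent nodes, and let $q\ge C_0\sqrt{\log n}$. One can sample in polynomial time a subgraph with at most $nq$ edges in expectation such that the errors
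\[
\xi_i=\sum_j(\wt a_{ij}-a_{ij})\,y_{ij}
\]
satisfy the following. For every fixed finite nonempty set $\mathcal T$ of vectors of norm at most $1$, with probability at least $1-1/n$, for all $i$ and all $t\in\mathcal T$,
\[
\Bigl|\sum_j(\wt a_{ij}-a_{ij})\Bigr|\le\frac12,\qquad
|\langle t,\xi_i\rangle|\le\frac{C_0\sqrt{\log(n|\mathcal T|)}}q,\qquad
\|\xi_i\|_2^2\le\frac{C_0\sqrt{\log n}}q .
\]
\end{lemma}

\begin{proof}
All implied constants in this proof are absolute. Replace $y_{ij}$ by $(y_{ij},1)/\sqrt2$, so that the last coordinate of $\xi_i$ records the change in $\sum_ja_{ij}$.

\emph{The rounding.} For $e=\{i,j\}$, put $g_e=\min(\pi_i,\pi_j)/q$. Let $\ell_0=\lceil\log_2n\rceil$, and round each $w_e$ down to a multiple of $2^{-\ell_0}g_e$. This contributes at most $1/q$ to $\|\xi_i\|_2$.

For $\ell=\ell_0,\dots,1$, call an edge \emph{active} if its current weight is an odd multiple of $2^{-\ell}g_e$. Add $\chi_e2^{-\ell}g_e$ to each active edge, with mean-zero signs $\chi_e$ specified below. The weights stay nonnegative, and they end as integer multiples of $g_e$. The expected number of surviving edges is therefore at most
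\[
\sum_e\frac{\E\wt w_e}{g_e}\le q\sum_{e=\{i,j\}}w_e\Bigl(\frac1{\pi_i}+\frac1{\pi_j}\Bigr)\le nq .
\]

\emph{One round.} Condition on the earlier rounds. Round $\ell$ adds $2^{-\ell}\zeta_i/q$ to $\xi_i$, where
\[
\zeta_i=\sum_{\text{active }e=\{i,j\}}\chi_e\,b_{ie},\qquad b_{ie}=\frac{qg_e}{\pi_i}\,y_{ij},\qquad\|b_{ie}\|_2\le\frac{qg_e}{\pi_i}\le1 .
\]
Let $S_i=\sum_eb_{ie}b_{ie}^\top$, summed over the active edges at $i$. Every active edge has weight at least $2^{-\ell}g_e$. So, as long as the current weighted degree of $i$ is at most $2\pi_i$,
\begin{equation}\label{eq:trace}
\tr S_i\le\sum_{\text{active }e\ni i}\frac{qg_e}{\pi_i}\le2^{\ell+1}q .
\end{equation}
Put $N_i=\bigl(S_i(I+S_i)^{-1}\bigr)^{1/2}$. Then $\|N_i\|_2\le1$ and $\tr N_i^2\le\tr S_i$. The vector $b_{ie}$ lies in the range of $N_i$, and
\[
\|N_i^+b_{ie}\|_2^2=\|b_{ie}\|_2^2+b_{ie}^\top S_i^+b_{ie}\le2 .
\]
For an active edge $e=\{i,j\}$, let $v_e$ be the block vector with $N_i^+b_{ie}$ in block $i$, with $N_j^+b_{je}$ in block $j$, and with zeros elsewhere. Choose the signs by applying Lemma~\ref{lem:gsw} to the vectors $v_e/2$. Since $\zeta_i$ is $N_i$ times block $i$ of $\sum_e\chi_ev_e$,
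\begin{equation}\label{eq:subg}
\E\,e^{\langle x,\zeta_i\rangle}\le e^{80\|N_ix\|_2^2}\le e^{80\|x\|_2^2}\qquad\text{for every }x .
\end{equation}
Take $x=\gamma/\sqrt{320}$ for a standard Gaussian vector $\gamma$, and average the first inequality over $\gamma$. This gives
\begin{equation}\label{eq:normmgf}
\E\,e^{\|\zeta_i\|_2^2/640}\le\E\,e^{\|N_i\gamma\|_2^2/4}=\det\bigl(I-\tfrac12N_i^2\bigr)^{-1/2}\le e^{\tr S_i/2}.
\end{equation}
Apply Markov's inequality to \eqref{eq:subg} and \eqref{eq:normmgf}, and take a union bound. With probability at least $1-2^{-\ell}/n$, for all $i$ and $t\in\mathcal T$, the last coordinate of $\zeta_i$ is $O(\sqrt{\ell+\log n})$ in absolute value, and
\[
|\langle t,\zeta_i\rangle|=O\Bigl(\sqrt{\ell+\log(n|\mathcal T|)}\Bigr),\qquad
\|\zeta_i\|_2^2=O\bigl(\tr S_i+\ell+\log n\bigr).
\]

\emph{Summing the rounds.} With probability at least $1-1/n$, these bounds hold in every round. Multiply them by $2^{-\ell}/q$ and sum. At every stage, $\sum_ja_{ij}$ has changed by $O(\sqrt{\log n}/q)$, which is at most $\frac12$ if $C_0$ is large. So \eqref{eq:trace} holds throughout, and we obtain
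\[
|\langle t,\xi_i\rangle|=O\Bigl(\frac{\sqrt{\log(n|\mathcal T|)}}q\Bigr),\qquad
\|\xi_i\|_2=O\Bigl(\frac1{\sqrt q}+\frac{\sqrt{\log n}}q\Bigr).
\]
Since $q\ge\sqrt{\log n}$, the square of the second bound is $O(\sqrt{\log n}/q)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
\emph{The subgraph.} We choose vectors $y_{ij}$ of norm at most $1$, and matrices $M_k$ with $\|M_k\|_2\le C$, such that the messages on $G$ are
\[
\phi_k\bigl(h_i^{(k)},h_j^{(k)}\bigr)=M_ky_{ij}.
\]
In general, let $y_{ij}$ be the concatenation of the $K$ messages, divided by a large enough $C$. For polynomial-filter networks with entire activations, instead let $y_{ij}$ be half the difference between rows $i$ and $j$ of $\kappa(G,X)^{1/2}$. This choice does not depend on the network. It works because every message is a difference of two rows of some $V=L^rH^{(k)}$, and $V=\kappa^{1/2}M$ with $\|M\|_2\le C$ by the proof of Theorem~\ref{thm:rep}(i).

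Sample the subgraph from Lemma~\ref{lem:round} with $q=C_0\sqrt{\log n}/\eps$.

\emph{The test directions.} In layer $k$, let $A_i$ and $A_i'$ be the two partial derivatives of $\psi_k$ at node $i$. Let $F_{ij}$ and $F_{ij}'$ be the two partial derivatives of $\phi_k$ on the pair $(i,j)$. All are evaluated along the computation on $G$, so they are not random. Define $\mathcal T_K=\{z_1,\dots,z_n\}$ and, going backwards,
\[
\mathcal T_k=\bigl\{A_i^\top t,\ (A_i'F_{ij})^\top t,\ (A_i'F_{ij}')^\top t\ :\ t\in\mathcal T_{k+1},\ i,j\le n\bigr\}.
\]
Let $\mathcal T$ consist of the vectors $(A_i'M_k)^\top t$ over all $k$, all $i$ and all $t\in\mathcal T_{k+1}$. Each of these sets has at most $n^C$ elements, all of norm at most $C$. Apply Lemma~\ref{lem:round} to a rescaling of $\mathcal T$. With probability at least $1-1/n$, for all $i$, $k$ and $t\in\mathcal T_{k+1}$,
\begin{equation}\label{eq:good}
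\sum_j\wt a_{ij}\le2,\qquad\|\xi_i\|_2\le\sqrt\eps,\qquad|\langle t,A_i'M_k\xi_i\rangle|\le C\eps .
\end{equation}
The rest of the argument is deterministic.

\emph{The length of the error.} By the first bound in \eqref{eq:good} and (A5), all states on the subgraph have norm at most $C$. Put $\delta_i^{(k)}=\wt h_i^{(k)}-h_i^{(k)}$. The aggregated message at node $i$ changes by exactly
\[
M_k\xi_i+\sum_j\wt a_{ij}\Bigl(\phi_k\bigl(\wt h_i^{(k)},\wt h_j^{(k)}\bigr)-\phi_k\bigl(h_i^{(k)},h_j^{(k)}\bigr)\Bigr).
\]
Since $\delta^{(0)}=0$ and the maps are Lipschitz on bounded sets, induction gives $\|\delta_i^{(k)}\|_2\le C\sqrt\eps$ for all $i$ and $k$.

\emph{The error in the test directions.} The derivatives are Lipschitz, so Taylor's theorem gives
\[
\delta_i^{(k+1)}=A_i\delta_i^{(k)}+A_i'M_k\xi_i+\sum_j\wt a_{ij}A_i'\bigl(F_{ij}\delta_i^{(k)}+F_{ij}'\delta_j^{(k)}\bigr)+r_i,\qquad\|r_i\|_2\le C\eps .
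\]
Let $\tau_k=\max_i\max_{t\in\mathcal T_k}|\langle t,\delta_i^{(k)}\rangle|$. Take the inner product of the last display with $t\in\mathcal T_{k+1}$. The definition of $\mathcal T_k$ and \eqref{eq:good} give $\tau_{k+1}\le5\tau_k+C\eps$. Since $\tau_0=0$, we have $\tau_K\le C\eps$. Finally, for all $i$ and $j$,
\[
\bigl|\langle\wt z_i,\wt z_j\rangle-\langle z_i,z_j\rangle\bigr|
\le2\tau_K+\|\delta_i^{(K)}\|_2\|\delta_j^{(K)}\|_2\le C\eps .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nn}]
A squared distance is a combination of three Gram entries with coefficients $1,1,-2$, so it changes by at most $4C\eps$. Two squared distances that differ by more than $8C\eps$ therefore keep their order.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:train}}\label{app:train}

\begin{proof}
Apply Theorem~\ref{thm:prop} to the kernel of Proposition~\ref{prop:kernel} for the features $[X,Y]/\sqrt2$. Then $\|X\|_\kappa,\|Y\|_\kappa\le2\sqrt2$.

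Let $U_k=p_k(L)H^{(k)}W_k+\one b_k^\top$. Since $L$ is self-adjoint on $L^2(\pi)$, backpropagation reads
\[
\Delta_K=Z-Y,\qquad\Gamma_k=\Delta_{k+1}\circ\sigma_k'(U_k),\qquad\Delta_k=p_k(L)\Gamma_kW_k^\top,
\]
\[
\nabla_{W_k}J=\bigl(p_k(L)H^{(k)}\bigr)^\top\Pi\,\Gamma_k,\qquad\nabla_{b_k}J=\Gamma_k^\top\Pi\one .
\]
The same formulas hold for $\wt L$. Write
\[
\Gamma_k=\sigma_k'(0)\Delta_{k+1}+\Delta_{k+1}\circ\bigl(\sigma_k'-\sigma_k'(0)\bigr)(U_k).
\]
This shows that $\Gamma_k$ and $\Delta_k$ are expressions whose entrywise functions are entire and vanish at $0$. By Proposition~\ref{prop:kernel} and \eqref{eq:series}, all their subexpressions have $\kappa$-norm at most $C$. Lemma~\ref{lem:expr} therefore applies with $\rho=C\eps+\|\Theta-\wt\Theta\|_F$. With \eqref{eq:moment}, it gives
\[
\|\nabla J(\Theta;L)-\nabla J(\wt\Theta;\wt L)\|_F\le C\bigl(\eps+\|\Theta-\wt\Theta\|_F\bigr)
\]
for all $\Theta,\wt\Theta$ satisfying (A3). Hence $r_t=\eps+\|\Theta^t-\wt\Theta^t\|_F$ satisfies $r_0=\eps$ and $r_{t+1}\le(1+C\eta)r_t$. This proves the first claim. Lemma~\ref{lem:expr} and \eqref{eq:gram} then give $\Grms\le Cr_t$.
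\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Fix an integer $d$ with $2\le d\le n/3$, and put $s=d\lfloor n/(3d)\rfloor\in[n/6,n/3]$. The graph has $s$ \emph{senders} and $s$ \emph{receivers}, joined by a complete bipartite graph with $a_{ij}=1/s$. The remaining nodes, at least $n/3$ of them, are isolated \emph{probes}.

Consider a subgraph with at most $nd/24\le sd/4$ edges. At least $s/2$ receivers have at most $d/2$ neighbors in it. Call these receivers \emph{light}. In each part we choose $d$ so that every such subgraph has error greater than $\eps$. When $c$ is small, each choice satisfies $2\le d\le n/3$.

Except in (iv), the features lie in $\R^d$. Receivers have feature $0$, and the senders are divided equally among $e_1,\dots,e_d$. For $Z=(I-L)X$, a probe's embedding equals its feature on every subgraph. A receiver $i$ has $z_i=\one/d$. If $i$ is light, then at least $d/2$ coordinates of $\wt z_i=\sum_j\wt a_{ij}x_j$ are zero.

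(i) Divide $s$ probes equally among $e_1,\dots,e_d$, and give the others feature $0$. Each light receiver has Gram error $1/d$ against at least $s/2$ probes. Hence $\Grms\ge s/(2nd)\ge1/(12d)$. Take $d=\lfloor1/(13\eps)\rfloor$.

(ii) Let $b=\lfloor\frac13\log_2n\rfloor$, and let $d$ be the largest multiple of $b$ that is at most $\sqrt b/(4\eps)$. The assumption on $\eps$ gives $d\ge\sqrt b/(8\eps)$. Split the coordinates into blocks of size $b$. For each block, assign to probes all $2^b$ vectors with entries $\pm b^{-1/2}$ on that block and zeros elsewhere. This uses $2^bd/b\le n^{5/6}/4$ probes. Give the others feature $0$.

For a light receiver $i$, some block contains at least $b/2$ zero coordinates of $\wt z_i$. On that block, $z_i-\wt z_i$ has $\ell_1$ norm at least $b/(2d)$. The probe with matching signs gives $\Gmax\ge\sqrt b/(2d)\ge2\eps$.

In the remaining parts, take $d=\lfloor1/(1200\eps^2)\rfloor$.

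(iii) Each light receiver has $\|z_i-\wt z_i\|_2^2\ge1/(2d)$. Hence $\|Z-\wt Z\|_{\rms}^2\ge1/(24d)>\eps^2$.

(iv) Use scalar features: $1$ on probes, $0$ on receivers, and independent uniform bits on senders. For a light receiver $i$, put $u_j=\wt a_{ij}-1/s$ for each sender $j$. Then
\[
\E(\wt z_i-z_i)^2=\frac14\Bigl(\sum_ju_j\Bigr)^2+\frac14\sum_ju_j^2 .
\]
The senders that are not neighbors of $i$ contribute at most $-\frac12$ to $\sum_ju_j$. So either $\sum_ju_j\le-\frac14$, or the at most $d/2$ neighbors contribute more than $\frac14$. In the second case $\sum_ju_j^2\ge1/(8d)$. In both cases $\E(\wt z_i-z_i)^2\ge1/(32d)$. Pairing light receivers with probes gives
\[
\E\,\Grms^2\ge\frac1{12}\cdot\frac13\cdot\frac1{32d}>\eps^2 .
\]
So some choice of features has $\Grms>\eps$.

(v) Use the network
\[
H^{(1)}=\mathrm{ReLU}\bigl(-(I-L)X+\one\one^\top/d\bigr),\qquad Z=\mathrm{ReLU}\bigl(H^{(1)}\one/\sqrt d+\one\bigr).
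\]
All its weights and biases have norm at most $1$. On $G$, every receiver has $z_i=1$. On the subgraph, every receiver has $\wt z_i\ge1$, and every light receiver has $\wt z_i\ge1+1/(2\sqrt d)$. At least $s^2/2\ge n^2/72$ Gram entries therefore change by at least $1/(2\sqrt d)$. Hence $\Grms^2\ge1/(288d)>\eps^2$.
\end{proof}

\end{document}
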